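\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Atoms of sums of permutation invariant matrices]{Atoms of sums of independent permutation invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a fixed number of independent, permutation invariant, Hermitian random matrices, each with a deterministic limiting spectral distribution. We prove that the largest atom of any limit of the mean spectral distribution of their sum is at most the average of the largest atoms of any two of the summands. In particular, two atomless summands make the sum atomless, while one does not. The bound is optimal when the two atoms have mass at most $1/2$. We also prove a Kolmogorov--Rogozin inequality for the atoms of such sums.
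\end{abstract}
\maketitle

\section{Introduction}

Independent permutation invariant random matrices of bounded norm become free over the diagonal as their size grows, by a theorem of Au, C\'ebron, Dahlqvist, Gabriel, and Male \cite{ACDGM}. This led Belinschi \cite{Bel} to ask what an eigenvalue of $X+Y$ implies about $X$ and $Y$, when these are selfadjoint and free over an Abelian von Neumann algebra $\mathcal L$. For $\mathcal L=\C$, Bercovici and Voiculescu \cite{BV} had shown that an atom of mass $m$ in the distribution of $X+Y$ comes from atoms of $X$ and $Y$ whose masses add up to $1+m$.

For general $\mathcal L$, the known answers involve kernels of operators built from $X$ and $\mathcal L$, and from $Y$ and $\mathcal L$. They are expressed through boundary values of subordination functions in \cite{Bel}. Belinschi, Bercovici, and Liu \cite{BBL} obtain $\mathcal L$-valued eigenvalues under an invertibility hypothesis, and Mghirbi and Douglas \cite[Theorem 2.2]{MD} deduce an exact variational formula for intersections of projections. These results cannot produce atoms in the scalar distributions of $X$ and $Y$. As noted in \cite{Bel}, two atomless elements of $\mathcal L$ are free over $\mathcal L$ and may well cancel each other.

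Such a cancellation requires the summands to be correlated, and the matrices of \cite{ACDGM} are independent. We therefore ask the question for the matrices themselves: does an atom in the limiting spectrum of the sum force an atom in the limiting spectrum of a summand?

More precisely, fix $r\ge2$ and let $X_1^N,\dots,X_r^N$ be independent Hermitian $N\times N$ random matrices whose laws are invariant under conjugation by permutation matrices. Assume that the empirical spectral distribution of $X_j^N$ converges weakly in probability to a deterministic probability measure $\mu_j$. Let $\rho$ be a limit point of the mean spectral distribution of $X_1^N+\dots+X_r^N$. The $\mu_j$ do not determine $\rho$: diagonal matrices give their classical convolution, unitarily invariant ones their free convolution, and sparse ones many other measures. Write $Q(\mu)=\max_a\mu(\{a\})$. We prove in Theorem \ref{main} that
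$$
Q(\rho)\le\frac{Q(\mu_i)+Q(\mu_j)}{2}\quad(i\ne j),\qquad
Q(\rho)\le C\Big(\sum_{j=1}^r(1-Q(\mu_j))\Big)^{-1/2},
$$
where $C$ is an absolute constant. No assumption is made on norms, sparsity, or eigenvectors. Thus an atom of the sum forces atoms in all the summands except possibly one. The exception, which is absent for the classical and free convolutions, does occur here. In fact, for $r=2$ the first inequality is attained for all values of $Q(\mu_1),Q(\mu_2)$ in $[0,\frac12]$. The second extends the Kolmogorov--Rogozin inequality for atoms \cite{Rog}, which is the case of diagonal matrices.

We know of no earlier result that excludes atoms of $\rho$ on the basis of the $\mu_j$ alone. The universality theorem of \cite{ACSY} says that free variables have the smallest atoms, so it gives lower bounds. The formulas and upper bounds for sparse graphs in \cite{BLS,BSV,Sal} depend on the geometry of the graph.

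Our proof borrows from several of these works. The tree model of Section \ref{tools} is a form of Male's traffic independence \cite{Male}, and the moment estimate which justifies it follows the method of \cite{ACDGM}. We classify boundary values as Salez does for trees \cite{Sal}, and Lemma \ref{index} is a version of the dimension counts of \cite{Bel,BBL,MD,Sal}. The main new step is Lemma \ref{simplex}. It bounds the nullity of a matrix perturbed by an independent diagonal potential in terms of the largest eigenvalue multiplicity of the unperturbed matrix.

\section{Analytic tools}\label{tools}

A \emph{Nevanlinna function} is an analytic map $\varphi$ from the upper half-plane $\C^+$ to $\C^+\cup\R$. Fix $a\in\R$. The following facts are standard consequences of the integral representation of $\varphi$. As $y\searrow0$, the quotient $\Im\varphi(a+iy)/y$ increases to a limit $\varphi'(a)\in[0,+\infty]$, and $-iy\varphi(a+iy)$ tends to a limit $\res\varphi\in[0,+\infty)$. If $\varphi'(a)$ is finite, there is $c\in\R$ such that
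\begin{equation}\label{JC}
|\varphi(a+iy)-c|\le y\varphi'(a),\qquad \varphi(a+iy)=c+iy\varphi'(a)+o(y).
\end{equation}
Let $\Rb=\R\cup\{\infty\}$ be the projective line, and let $\dagger$ be an extra symbol. We set $\varphi[a]=c$ in the situation of \eqref{JC}, $\varphi[a]=\infty$ if $\res\varphi>0$, and $\varphi[a]=\dagger$ otherwise. The maps $c\mapsto-c$ and $c\mapsto-1/c$ of $\Rb$ are understood to fix $\dagger$.

\begin{lemma}\label{nev}
Let $\varphi,\omega$ be Nevanlinna functions.
\begin{enumerate}
\item[(a)] $(\varphi+\omega)[a]$ is real if and only if $\varphi[a]$ and $\omega[a]$ are real, and it is then their sum. It equals $\infty$ if and only if one of them does.
\item[(b)] If $\varphi\not\equiv0$, then $(-1/\varphi)[a]=-1/\varphi[a]$. Moreover, $iy/\varphi(a+iy)$ tends to $1/\varphi'(a)$ if $\varphi[a]=0$, and to zero otherwise.
\item[(c)] If $\Im\omega>0$, then $-iy\frac{\omega\varphi}{\omega+\varphi}(a+iy)$ has a nonnegative limit as $y\searrow0$. The limit vanishes unless $\omega[a]=-\varphi[a]\in\Rb$. If $\omega[a]=\infty$, it equals $\res\omega\res\varphi/(\res\omega+\res\varphi)$.
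\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) holds because $\varphi'(a)$ and $\res\varphi$ are nonnegative and additive in $\varphi$.

For (b), the case $\varphi[a]\in\R\setminus\{0\}$ follows from $\Im(-1/\varphi)=\Im\varphi/|\varphi|^2$. If $\varphi[a]=0$, then $\varphi'(a)>0$, and \eqref{JC} gives $\res(-1/\varphi)=1/\varphi'(a)$. If $\varphi[a]=\infty$, then $-1/\varphi(a+iy)=iy/\res\varphi+o(y)$. The remaining case follows because $\varphi\mapsto-1/\varphi$ is an involution. The limit in the second assertion is $\res(-1/\varphi)$.

In (c) we may assume $\varphi\not\equiv0$. The expression is then $iy/(-\frac1\omega-\frac1\varphi)(a+iy)$, and (a) and (b) give the first two claims. The last is immediate from the definition of $\res$.
\end{proof}

Next, let $(\mathcal A,\tau)$ be a von Neumann algebra with a faithful normal tracial state, acting on $\mathcal H=L^2(\mathcal A,\tau)$. Suppose that it contains $\mathcal L=L^\infty(\Omega,\PP)$ and that $\tau$ restricts to the expectation $\EE$ on $\mathcal L$. We denote by $E$ the trace-preserving conditional expectation onto $\mathcal L$. Fix $X=X^*\in\mathcal A$.

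A \emph{colouring} is a measurable map $\sigma\colon\Omega\to\Rb\cup\{\dagger\}$, and its \emph{support} is $\{\sigma\ne\dagger\}$. Let $e_\sigma\in M_2(\mathcal L)$ be the pointwise orthogonal projection of $\C^2$ onto $\C(1,\sigma)$ where $\sigma$ is real, onto $\C(0,1)$ where $\sigma=\infty$, and onto $\{0\}$ where $\sigma=\dagger$. Put
$$
\mathcal K(\sigma)=\{\xi\in\mathcal H\colon(\xi,X\xi)\in e_\sigma(\mathcal H\oplus\mathcal H)\}.
$$
So we require $X\xi=\sigma\xi$ where $\sigma$ is real, $\xi=0$ where $\sigma=\infty$, and $\xi=X\xi=0$ off the support. This is a closed right $\mathcal A$-module, and $n_X(\sigma)$ denotes its von Neumann dimension. If $q\in M_2(\mathcal A)$ projects onto the graph of $X$, then
\begin{equation}\label{meet}
n_X(\sigma)=(\mathrm{Tr}\otimes\tau)(q\wedge e_\sigma)=\lim_{k\to\infty}(\mathrm{Tr}\otimes\tau)\big((qe_\sigma)^k\big).
\end{equation}
We write $\sigma\sqcup\sigma'$ for the union of colourings with disjoint supports, and $c_S$ for the colouring with support $S$ and constant value $c$.

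\begin{lemma}\label{col}
Let $\sigma,\sigma',\sigma''$ have disjoint supports, let $S$ be a measurable set disjoint from the support of $\sigma$, and let $I\subset\Rb$ be finite. Then:
\begin{enumerate}
\item[(a)] $0\le n_X(\sigma\sqcup\sigma')-n_X(\sigma)\le\PP(\sigma'\ne\dagger)$;
\item[(b)] $n_X(\sigma\sqcup\sigma')+n_X(\sigma\sqcup\sigma'')\le n_X(\sigma)+n_X(\sigma\sqcup\sigma'\sqcup\sigma'')$;
\item[(c)] $\sum_{c\in I}\big(n_X(\sigma\sqcup c_S)-n_X(\sigma)\big)\le\PP(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mathcal K(\sigma\sqcup\sigma')$, the module map $\xi\mapsto e_{\sigma'}(\xi,X\xi)$ has kernel $\mathcal K(\sigma)$ and takes values in a module of dimension $\PP(\sigma'\ne\dagger)$. This proves (a). The two modules on the left of (b) have intersection $\mathcal K(\sigma)$ and lie in $\mathcal K(\sigma\sqcup\sigma'\sqcup\sigma'')$, which proves (b).

For (c), define $\theta_c\colon\mathcal K(\sigma\sqcup c_S)\to1_S\mathcal H$ by $\theta_c\xi=1_S\xi$ for real $c$, and $\theta_\infty\xi=1_SX\xi$. Its kernel is $\mathcal K(\sigma)$. Let $c\neq c'$, $\xi\in\mathcal K(\sigma\sqcup c_S)$ and $\xi'\in\mathcal K(\sigma\sqcup c'_S)$. Split the identity
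$$
\langle X\xi,\xi'\rangle-\langle\xi,X\xi'\rangle=0
$$
according to $1=1_S+1_{\Omega\setminus S}$. The part on $\Omega\setminus S$ vanishes, since $e_\sigma\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)e_\sigma=0$. The part on $S$ is a nonzero multiple of $\langle\theta_c\xi,\theta_{c'}\xi'\rangle$. Hence the ranges of the $\theta_c$ are mutually orthogonal in $1_S\mathcal H$, and (c) follows.
\end{proof}

These properties are a continuous analogue of Bouchet's axioms for multimatroids \cite{Bou}. The next lemma draws the consequence we need from them. For a finite nonempty set $I$ and $\beta\in[0,\infty)^I$, put $|\beta|=\sum_c\beta_c$. Let $\Delta_I=\{\beta\colon|\beta|\le1\}$ be the simplex with vertices $0$ and $\delta_c$, $c\in I$.

\begin{lemma}\label{simplex}
Let $d\colon\Delta_I\to\R$ be continuous and coordinatewise nondecreasing. Assume that for $\beta,\gamma,\gamma'\in\Delta_I$ and $t\ge0$,
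\begin{align}
d(\beta+\gamma)+d(\beta+\gamma')&\le d(\beta)+d(\beta+\gamma+\gamma'),\label{super}\\
\sum_{c\in I}\big(d(\beta+t\delta_c)-d(\beta)\big)&\le t,\label{iso}
\end{align}
whenever the arguments lie in $\Delta_I$. Then
$$
2d(\beta)\le\|\beta\|_2^2+d(0)+\max_{c\in I}d(\delta_c),\qquad\beta\in\Delta_I.
$$
\end{lemma}

\begin{proof}
Replace $d$ by the average of $d((1-\varepsilon)\beta+\varepsilon\gamma)$ over $\gamma$, with respect to a smooth density compactly supported in the interior of $\Delta_I$. These averages converge uniformly to $d$ as $\varepsilon\to0$. We may therefore assume that $d$ is smooth near $\Delta_I$ and that, on $\Delta_I$,
$$
\nabla d\ge0,\qquad|\nabla d|<1,\qquad\nabla d(\beta)\le\nabla d(\beta')\ \text{ if }\beta\le\beta',
$$
where vectors are compared coordinatewise. Write $\bar\beta=1-|\beta|$ and define, for $b\in I$,
$$
\Phi(\beta)=2d(\beta)-\|\beta\|_2^2,\qquad
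\Psi(\beta,b)=d(\beta)+d(\beta+\bar\beta\delta_b)-\|\beta\|_2^2-\bar\beta\|\beta\|_\infty.
$$

At a maximum point $\beta$ of $\Phi$ we have $\nabla d(\beta)\ge\beta$, because positive coordinates can be decreased. Thus $\bar\beta>0$. If $\beta_b=\|\beta\|_\infty$, then $d(\beta+\bar\beta\delta_b)-d(\beta)\ge\bar\beta\,\partial_bd(\beta)\ge\bar\beta\|\beta\|_\infty$, so $\Psi(\beta,b)\ge\max\Phi$. On the face $\bar\beta=0$ we have $\Psi=\Phi$. It follows that $\max\Psi\ge\max\Phi$, and that $\Psi$ has a maximum point with $\bar\beta>0$.

From now on let $(\beta,b)$ be such a maximum point of $\Psi$. It suffices to show that $\beta=0$, since $\Psi(0,b)=d(0)+d(\delta_b)$. Suppose that $s=\|\beta\|_\infty>0$. Put $D=\nabla d(\beta)$ and $M=\nabla d(\beta+\bar\beta\delta_b)$, so that $D\le M$. The increment $d(\beta+\bar\beta\delta_b)-d(\beta)$ is at most $\bar\beta M_b$. It is at least $\bar\beta s$, because $\Psi(\beta,b)\ge\Phi(\beta)$. By maximality in $b$, it is also at least $d(\beta+\bar\beta\delta_c)-d(\beta)\ge\bar\beta D_c$ for every $c$. Hence
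\begin{equation}\label{Mb}
s\le M_b,\qquad D_c\le M_b\quad(c\in I).
\end{equation}

If $0<\beta_c<s$, decreasing $\beta_c$ cannot increase $\Psi$, which gives
$$
D_c+M_c-M_b-2\beta_c+s\ge0.
$$
By $D_c\le M_c$ and the first inequality in \eqref{Mb}, we get $M_c\ge\beta_c$. Now decrease at unit speed all the coordinates that equal $s$. Then $\|\beta\|_\infty$ also decreases at unit speed, and we obtain
$$
\sum_{c\colon\beta_c=s}(D_c+M_c-M_b-s)-\bar\beta\ge0.
$$
By the second inequality in \eqref{Mb}, $\sum_{c\colon\beta_c=s}(M_c-\beta_c)\ge\bar\beta$. Altogether $|M|\ge|\beta|+\bar\beta=1$, a contradiction.
\end{proof}

We turn to matrices. Let $A_1,\dots,A_r$ be deterministic Hermitian $N\times N$ matrices of norm at most $\kappa$, and let $P_1,\dots,P_r$ be independent uniform permutation matrices. We compare $\sum_jP_jA_jP_j^*$ with an operator on a random tree of blocks.

Start from a root $o$. Whenever a vertex does not yet belong to a block of type $j$, attach to it a new copy of $\{1,\dots,N\}$, called a block of type $j$, by identifying the vertex with a uniformly chosen index of the copy. All choices are independent, and the procedure is repeated indefinitely. On the $\ell^2$ space of the vertices, let $T_j$ act as $A_j$ on every block of type $j$. Put $T=\sum_jT_j$, so that $\|T\|\le r\kappa$. Below, $\tr$ is the normalized trace.

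\begin{lemma}\label{tree}
For each $n\ge1$, with a constant depending only on $n,r,\kappa$,
$$
\EE\tr\Big(\sum_jP_jA_jP_j^*\Big)^n=\EE\langle T^n\delta_o,\delta_o\rangle+O(1/N).
$$
\end{lemma}

\begin{proof}
For a finite directed multigraph $H$, let $S_A(H)$ be the sum of $\prod_{(v,w)}A(\iota(v),\iota(w))$ over all injections $\iota$ of its vertices into $\{1,\dots,N\}$, the product being over the edges. Orientations are ignored when we speak of degrees and connectivity. Let $\odd(H)$ be the number of vertices of odd degree, and let $s(H)$ be the sum of $\max\{1,\odd(H')/2\}$ over the components $H'$ of $H$.

Mingo and Speicher \cite{MS} prove that the same sum over \emph{all} maps $\iota$ has modulus at most $\|A\|^{\#\text{edges}}N^{\mathfrak r}$. The exponent $\mathfrak r$ is read from the forest obtained by contracting the two-edge-connected components of $H$: a vertex of degree zero contributes $1$, and a vertex of degree one contributes $\frac12$. A two-edge-connected component of the latter kind contains a vertex of odd degree in $H$, so $\mathfrak r\le s(H)$. Identifying vertices does not increase $s$, so M\"obius inversion gives $S_A(H)=O(N^{s(H)})$. If $H$ has even degrees and components $H_1,\dots,H_k$, then
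\begin{equation}\label{fact}
S_A(H)=S_A(H_1)\cdots S_A(H_k)+O(N^{k-1}),
\end{equation}
because the difference is a sum over quotients of $H$ with even degrees and fewer than $k$ components.

Fix a word $j_1,\dots,j_n$, expand the trace of the corresponding product, and group the terms according to which of the $n$ indices coincide. Each pattern is a quotient $\Gamma$ of the $n$-cycle whose $k$th edge has type $j_k$. It is connected and has even degrees. Let $\Gamma_j$ be the subgraph formed by the edges of type $j$ and their endpoints. Call the components of the $\Gamma_j$ \emph{pieces}, and let $m_v$ be the number of pieces containing the vertex $v$. If $|\cdot|$ counts vertices and $(N)_k$ is the falling factorial, the pattern contributes
\begin{equation}\label{pattern}
\frac{(N)_{|\Gamma|}}{N}\prod_j\frac{S_{A_j}(\Gamma_j)}{(N)_{|\Gamma_j|}}=O(N^\chi),\qquad
\chi=-1-\sum_v(m_v-1)+\sum_{\text{pieces }H}s(H).
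\end{equation}

Let $\mathcal G$ be the bipartite incidence graph between vertices and pieces, and call $v$ \emph{shared} if $m_v\ge2$. A vertex of odd degree in a piece is shared. So a piece with exactly one shared vertex has even degrees. Deleting it, while keeping that vertex, leaves a connected graph with even degrees, and changes neither $\chi$ nor whether $\mathcal G$ is a tree. Repeat this as long as possible. If one piece remains, then $\mathcal G$ is a tree, all pieces have even degrees, and $\chi=0$. Otherwise each remaining piece has at least two shared vertices, so $\mathcal G$ has a cycle. In the remaining graph we then have
$$
\sum_Hs(H)\le\sum_{v\text{ shared}}\frac{m_v}2\le\sum_v(m_v-1),
$$
whence $\chi\le-1$. By \eqref{fact} and \eqref{pattern}, up to $O(1/N)$ only patterns for which $\mathcal G$ is a tree contribute. Each contributes $\prod_HN^{-1}S_{A_{j(H)}}(H)$, where $j(H)$ is the type of the piece $H$.

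On the other hand, $\langle T_{j_1}\cdots T_{j_n}\delta_o,\delta_o\rangle$ is a sum over closed walks from $o$ whose $k$th step lies in a block of type $j_k$. The pattern of such a walk has $\mathcal G$ a tree, since a cycle would yield a closed nonbacktracking path in the incidence tree of vertices and blocks. The walks with a given pattern are obtained by injecting each piece into its block, starting from $o$. The vertex of the piece nearest to $o$ must go to the index at which the block was attached. These indices are uniform and independent, so the expected contribution is the same product.
\end{proof}

The tree model yields a form of Voiculescu's subordination \cite{V2000} which retains the independence of the summands. Let $\mathcal N$ be the set of Nevanlinna functions with $|\varphi(z)|\le\kappa+\kappa^2/\Im z$. It is compact and metrizable for locally uniform convergence.

\begin{lemma}\label{sub}
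For $N$ in an infinite set, let $A_1^N,\dots,A_r^N$ be as above, with $\kappa$ fixed. Assume that the spectral distribution of $A_j^N$ tends to $\mu_j$, and that the mean spectral distribution of $\sum_jP_jA_j^NP_j^*$ tends to $\rho$. There is a probability $\PP=\lambda_1\otimes\dots\otimes\lambda_r\otimes\mathrm{Leb}$ on $\Omega=\mathcal N^r\times[0,1]$, with coordinates $\varphi_1,\dots,\varphi_r,u$, such that the random functions
$$
F(z)=z+\sum_{i}\varphi_i(z),\qquad\omega_j(z)=z+\sum_{i\ne j}\varphi_i(z)
$$
have the following properties. First, $\int(z-t)^{-1}d\rho(t)=\EE[1/F(z)]$ for $z\in\C^+$. Second, for each $j$ there is a tracial von Neumann algebra containing $\mathcal L=L^\infty(\Omega,\PP)$ as above, with a selfadjoint element $X_j$ of distribution $\mu_j$, such that:
\begin{enumerate}
\item[(a)] $E[(\omega_j(z)-X_j)^{-1}]=1/F(z)$ for $z\in\C^+$;
\item[(b)] for colourings $\sigma$ which take finitely many values and do not depend on the coordinate $\varphi_j$, the number $n_{X_j}(\sigma)$ depends only on the law of $\sigma$.
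\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=A_j^N$ and $D=\diag(\omega^1,\dots,\omega^N)$, where the $\omega^v$ are analytic and $\Im\omega^v(z)\ge\Im z$. Denote deletion of row and column $v$ by a superscript $(v)$. Let $\xi_v$ be column $v$ of $A$ without its diagonal entry, and put
\begin{equation}\label{schur}
\varphi^v=-A(v,v)-\xi_v^*(D^{(v)}-A^{(v)})^{-1}\xi_v.
\end{equation}
Then $\varphi^v\in\mathcal N$, it does not involve $\omega^v$, and Schur's formula reads
\begin{equation}\label{schur2}
(D-A)^{-1}(v,v)=1/(\omega^v+\varphi^v).
\end{equation}

In the tree, deleting $o$ leaves $r$ independent branches. Schur's formula at $o$ gives $\langle(z-T)^{-1}\delta_o,\delta_o\rangle=1/(z+\sum_j\varphi_j^N(z))$, where $\varphi_j^N\in\mathcal N$ is the contribution of the block of type $j$ at $o$ and its descendants. The $\varphi_j^N$ are independent. Let $\lambda_j^N$ be their laws. Every other vertex of that block carries $r-1$ independent branches, of the types $i\ne j$. Eliminating them by Schur complements shows that $\lambda_j^N$ is the law of \eqref{schur} when $v$ is uniform and $\omega^w=z+\sum_{i\ne j}\varphi_i^{N,w}$, with independent $\varphi_i^{N,w}$ of law $\lambda_i^N$. Pass to a subsequence along which $\lambda_j^N\to\lambda_j$ for all $j$. The formula for $\rho$ follows from Lemma \ref{tree}, since all the spectral measures are supported in $[-r\kappa,r\kappa]$.

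Fix $j$. For $v\le N$, take independent variables $\varphi_i^v$, $i\ne j$, with the \emph{limiting} laws $\lambda_i$, and independent uniform variables $u^v\in[0,1]$. Put $\omega^v=z+\sum_{i\ne j}\varphi_i^v$, define $\varphi_j^v$ by \eqref{schur}, and let $\zeta^v=(\varphi_1^v,\dots,\varphi_r^v,u^v)\in\Omega$. We claim that, for uniform $v$, the law of $\zeta^v$ tends to $\PP$.

Since $\varphi_j^v$ is independent of the other coordinates of $\zeta^v$, we need only show that its law tends to $\lambda_j$. By Skorokhod's theorem, we can couple the present matrix $D$ with the matrix $D'$ built from the $\varphi_i^{N,w}$ so that $\EE\tr|D(z)-D'(z)|^2\to0$ for every $z$. The resolvent identity gives
$$
\tr|(D-A)^{-1}-(D'-A)^{-1}|^2\le(\Im z)^{-4}\tr|D-D'|^2.
$$
For fixed $z$, the denominators in \eqref{schur2} are uniformly bounded. So the difference of the two values of \eqref{schur} at a uniform $v$ tends to zero in mean square, for each $z$. On $\mathcal N$, convergence on a countable dense set implies locally uniform convergence, and the claim follows.

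Form the tracial ultraproduct, along a free ultrafilter on our subsequence, of the algebras of bounded random $N\times N$ matrices with the traces $\EE\tr$. Let $X_j$ be the class of $(A_j^N)_N$. By the claim, $h\mapsto(\diag(h(\zeta^v))_{v\le N})_N$ is a trace-preserving $*$-homomorphism on $C(\Omega)$, so it extends to a normal embedding of $\mathcal L$. By \eqref{schur2}, $\tau(h(\omega_j(z)-X_j)^{-1})=\EE[h/F(z)]$ for continuous $h$. This is (a).

The coordinates of $\zeta^v$ other than $\varphi_j^v$ have exactly their limiting joint law. Hence, by approximation in $L^2$, a bounded measurable $h$ not depending on $\varphi_j$ is still represented by $\diag(h(\zeta^v))$. For $\sigma$ as in (b), the projection $e_\sigma$ is thus represented through independent colours $\sigma(\zeta^v)$ having the law of $\sigma$. Now (b) follows from \eqref{meet}.
\end{proof}

\section{Invariant projections and atoms}

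Until the statement of Theorem \ref{main}, we keep the hypotheses and notation of Lemma \ref{sub}, and we fix $a\in\R$. Put
$$
c_j=-\varphi_j[a],\qquad b_j=\omega_j[a].
$$
The variables $c_1,\dots,c_r$ are independent, and $c_j$ is independent of $(b_j,u)$. By Lemma \ref{nev}(a), $b_j=a-\sum_{i\ne j}c_i$ if all these $c_i$ are real, $b_j=\infty$ if one of them is $\infty$, and $b_j=\dagger$ otherwise. Let $Z$ be the number of indices $j$ with $c_j=\infty$, and define the disjoint events
$$
\Omega_0=\Big\{c_1,\dots,c_r\in\R,\ \sum_jc_j=a\Big\},\qquad\Omega_\infty=\{Z\ge2\}.
$$
Then
\begin{equation}\label{W}
W_j:=\{b_j=c_j\in\Rb\}=\Omega_0\cup(\Omega_\infty\cap\{c_j=\infty\}).
\end{equation}
By Lemma \ref{nev}(b) and bounded convergence,
\begin{equation}\label{mass}
m:=\lim_{y\searrow0}\frac{iy}{F(a+iy)}=\frac{1_{\Omega_0}}{F'(a)},\qquad\rho(\{a\})=\EE[m]\le\PP(\Omega_0).
\end{equation}

Let $\sigma_j$ be the colouring equal to $b_j$ on $W_j$ and to $\dagger$ elsewhere, and let $n_j=n_{X_j}(\sigma_j)$. The next lemma converts an atom of $\rho$ into a lower bound for these dimensions. Like \cite[Theorem 3.3]{Bel}, it uses weak limit points of rescaled resolvents. We also need the contribution of the set where the subordination functions have a pole.

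\begin{lemma}\label{index}
We have $n_j\le\PP(\Omega_0)$ for every $j$, and
$$
\sum_{j=1}^rn_j\ge\rho(\{a\})+(r-1)\PP(\Omega_0)+\PP(\Omega_\infty).
$$
\end{lemma}

\begin{proof}
The first assertion holds because $\mathcal K(\sigma_j)\subset1_{\Omega_0}\mathcal H$. For the second, fix $j$ and write $X=X_j$, $\omega=\omega_j(a+iy)$, and $k_y=iy(\omega-X)^{-1}$. Since $\Im\omega\ge y$, we have $\|k_y\|\le1$. Direct computation gives
\begin{equation}\label{ward}
\Re k_y=k_y^*\frac{\Im\omega}{y}k_y=k_y\frac{\Im\omega}{y}k_y^*,\qquad Xk_y=\omega k_y-iy,\qquad k_yX=k_y\omega-iy.
\end{equation}
From now on, $y\searrow0$ along a sequence for which $k_y$ has a weak operator limit $k$.

We first show that the range of $k$ lies in $\mathcal K(\sigma_j)$. Lemma \ref{sub}(a) gives $E[k]=m$ and, together with \eqref{ward},
$$
E[Xk_yX]=-iy\frac{\omega_j\varphi_j}{\omega_j+\varphi_j}(a+iy)-iyE[X].
$$
These functions are uniformly bounded and converge almost everywhere, by Lemma \ref{nev}(c). So $\tilde m=E[XkX]$ is the limit described there. In particular, it vanishes off $W_j$. From $k_yk_y^*\le\Re k_y$ and the weak lower semicontinuity of the norm we get $kk^*\le\Re k$. Therefore $E[kk^*]\le m$ and $E[Xkk^*X]\le\tilde m$, and faithfulness yields
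$$
k=1_{\Omega_0}k,\qquad Xk=1_{W_j}Xk.
$$
For $L>0$, let $e_0$ and $e_\infty$ be the indicators of
$$
\Omega_0\cap\{\omega_j'(a)\le L,\ |b_j|\le L\}\quad\text{and}\quad(W_j\setminus\Omega_0)\cap\{\res\omega_j\ge1/L\}.
$$
These sets increase to $\Omega_0$ and $W_j\setminus\Omega_0$ as $L\to\infty$. By \eqref{JC}, $e_0\omega\to e_0b_j$ in norm, so \eqref{ward} gives $e_0Xk=e_0b_jk$. This verifies all the conditions defining $\mathcal K(\sigma_j)$. Thus the rank of $k$, that is, the dimension of its closed range, is at most $n_j$.

To bound this rank from below, put
$$
J_y=e_0\Big(\frac{\Im\omega}{y}\Big)^{1/2}+e_\infty\Big(\frac{\Im\omega}{y|\omega|^2}\Big)^{1/2}X,\qquad
J=e_0\,\omega_j'(a)^{1/2}+e_\infty(\res\omega_j)^{-1/2}X.
$$
Where $b_j=\infty$, the function $\Im\omega/(y|\omega|^2)=\Im(-1/\omega)/y$ increases to $1/\res\omega_j$. So both coefficients in $J_y$ are bounded by $\sqrt L$, and $J_y^*\to J^*$ strongly. It follows that $J_yk_y\to Jk$ weakly. By \eqref{ward}, $J_yk_y$ differs from
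$$
\Big(e_0+e_\infty\frac{\omega}{|\omega|}\Big)\Big(\frac{\Im\omega}{y}\Big)^{1/2}k_y
$$
by at most $y\sqrt L$ in norm. The first identity in \eqref{ward} now gives
$$
\|Jk\xi\|^2\le\Re\langle k\xi,\xi\rangle,\qquad\xi\in\mathcal H.
$$
Taking $\xi=J^*\xi'$, we see that $B=JkJ^*$ satisfies $\|B\xi'\|^2\le\Re\langle B\xi',\xi'\rangle$. Hence $B$ is a contraction of rank at most $n_j$, so $|\tau(B)|\le n_j$. Since $e_0e_\infty=0$,
$$
\tau(B)=\EE[e_0\,\omega_j'(a)\,m]+\EE[e_\infty\tilde m/\res\omega_j].
$$
Let $L\to\infty$, and use \eqref{mass} and Lemma \ref{nev}(c). As $\res\varphi_j=0$ on $\Omega_\infty\setminus W_j$, we obtain
$$
n_j\ge\EE\Big[1_{\Omega_0}\frac{\omega_j'(a)}{F'(a)}\Big]+\EE\Big[1_{\Omega_\infty}\frac{\res\varphi_j}{\res F}\Big].
$$
Finally, sum over $j$, using $\sum_j\omega_j'(a)=1+(r-1)F'(a)$ and $\sum_j\res\varphi_j=\res F$.
\end{proof}

Independence supplies an upper bound for $n_j$. Let $\eta$ be a finitely supported nonnegative vector indexed by $\Rb$, with $|\eta|\le1$. Let $d_j(\eta)$ be the common value of $n_{X_j}(\sigma)$ for the colourings of Lemma \ref{sub}(b) with $\PP(\sigma=c)=\eta_c$ for all $c\in\Rb$. Applying Lemma \ref{col} to colourings which depend only on $u$, we see that $d_j$ satisfies the hypotheses of Lemma \ref{simplex} on every $\Delta_I$. Also, $d_j(0)=d_j(\delta_\infty)=0$, and $d_j(\delta_c)=\mu_j(\{c\})$ for real $c$. Therefore
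\begin{equation}\label{dbounds}
d_j(\eta)\le\frac{\|\eta\|_2^2+Q(\mu_j)}{2},\qquad d_j(t\delta_c)\le t\,Q(\mu_j)\quad(0\le t\le1).
\end{equation}
The second inequality holds because $t\mapsto d_j(t\delta_c)$ is convex, by \eqref{super} and continuity.

For $c\in\Rb$, put $\alpha^j_c=\PP(c_j=c)$ and $\beta^j_c=\PP(b_j=c)$. Since $b_j$ and $c_j$ are independent, $\PP(W_j)=\sum_c\alpha^j_c\beta^j_c$. Suppose that $\eta\le\beta^j$. For each $c$ with $\eta_c>0$, let $\sigma=c$ on $\{b_j=c,\ u\le\eta_c/\beta^j_c\}$, and let $\sigma=\dagger$ elsewhere. Then $n_{X_j}(\sigma)=d_j(\eta)$. The colourings $\sigma$ and $\sigma_j$ agree on the intersection of their supports, which has probability $\sum_c\alpha^j_c\eta_c$. Comparing both with their restriction to this intersection, by Lemma \ref{col}(a), we find
\begin{equation}\label{thin}
\PP(W_j)-n_j\ge\sum_c\alpha^j_c\eta_c-d_j(\eta),\qquad0\le\eta\le\beta^j.
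\end{equation}

We can now prove the main result.

\begin{theorem}\label{main}
Fix $r\ge2$. For each $N$, let $X_1^N,\dots,X_r^N$ be independent Hermitian $N\times N$ random matrices whose laws are invariant under conjugation by permutation matrices. Assume that the empirical spectral distribution of $X_j^N$ converges weakly in probability to a deterministic probability measure $\mu_j$ on $\R$. Let $\rho$ be a weak limit point of the mean empirical spectral distribution of $X_1^N+\dots+X_r^N$. Then:
\begin{enumerate}
\item $Q(\rho)\le\frac12\big(Q(\mu_i)+Q(\mu_j)\big)$ whenever $i\ne j$. In particular, $\rho$ has no atoms if two of the $\mu_j$ have none.
\item $Q(\rho)\le C\big(\sum_j(1-Q(\mu_j))\big)^{-1/2}$, where $C$ is an absolute constant.
\item For $r=2$ and any $q_1,q_2\in[0,\frac12]$, there are such matrices, real and uniformly bounded in norm, for which $Q(\mu_j)=q_j$ and every limit point satisfies $\rho(\{0\})=\frac12(q_1+q_2)$.
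\end{enumerate}
\end{theorem}

\begin{proof}
We prove (1) and (2) in the setting of Lemma \ref{sub}, then remove its additional hypotheses, and finally prove (3).

\smallskip
\emph{Item (1).} We may take $i=1$, $j=2$. Using $n_j\le\PP(\Omega_0)$ for $j\ge3$ in Lemma \ref{index}, we get
\begin{equation}\label{two}
\rho(\{a\})\le n_1+n_2-\PP(\Omega_0\cup\Omega_\infty).
\end{equation}
For $x,y\ge0$, let $\psi(x,y)=\int_0^y\min\{x,t\}\,dt$. This function is convex in $y$. With $w=\min\{x,y\}$, it satisfies
$$
\psi(x,y)=xy-xw+\tfrac12w^2,\qquad\psi(x,y)+\psi(y,x)=xy.
$$
In \eqref{thin}, take $\eta_c=\min\{\alpha^j_c,\beta^j_c\}$ on a finite set of colours, and let this set exhaust the atoms of $c_j$ in $\Rb$. By \eqref{dbounds},
$$
n_j\le\tfrac12Q(\mu_j)+\sum_{c\in\Rb}\psi(\alpha^j_c,\beta^j_c).
$$
In view of \eqref{two}, it remains to prove that
\begin{equation}\label{psi}
\sum_c\psi(\alpha^1_c,\beta^1_c)+\sum_c\psi(\alpha^2_c,\beta^2_c)\le\PP(\Omega_0\cup\Omega_\infty).
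\end{equation}
Conditioning on $c_3,\dots,c_r$ leaves $\alpha^1$ and $\alpha^2$ unchanged. By Jensen's inequality, it thus suffices to prove \eqref{psi} when $c_3,\dots,c_r$ are constants. Write $x=\alpha^1_\infty$ and $x'=\alpha^2_\infty$. There are three cases.

Suppose that all the constants are real, which includes the case $r=2$. Put $a'=a-\sum_{i\ge3}c_i$. Then $\beta^1_c=\alpha^2_{a'-c}$ and $\beta^2_c=\alpha^1_{a'-c}$ for $c\in\Rb$, and both sides of \eqref{psi} equal $\sum_c\alpha^1_c\alpha^2_{a'-c}$.

Suppose that one constant is $\dagger$ and none is $\infty$. Then $\beta^1=x'\delta_\infty$ and $\beta^2=x\delta_\infty$, and both sides equal $xx'$.

Suppose that one constant is $\infty$. Then $\beta^1=\beta^2=\delta_\infty$, and the left side is
$$
x+x'-\tfrac12(x^2+x'^2)\le x+x'-xx'\le\PP(\Omega_\infty).
$$
This proves \eqref{psi}, and hence (1).

\smallskip
\emph{Item (2).} Put $p=\PP(\Omega_0)$. Lemma \ref{index} implies $\PP(Z\ge2)\le p\le\PP(Z=0)$, so $\PP(Z\le1)\ge\frac12$. Since $Z$ is a sum of independent indicators, its variance is at most $\EE Z$, and Chebyshev's inequality forces $\EE Z<4$. Conditioning on the second index $j$ with $c_j=\infty$ gives
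$$
\EE(Z-1)_+\le(1+\EE Z)\,\PP(Z\ge2)\le5p.
$$
Let $\varepsilon_j=\PP(W_j)-n_j\ge0$. By \eqref{W} and Lemma \ref{index},
$$
\sum_j\varepsilon_j\le p+\EE(Z-1)_+\le6p.
$$
On the other hand, \eqref{thin} with $\eta=\beta^j_c\delta_c$ and the second bound in \eqref{dbounds} give
\begin{equation}\label{heavy}
\beta^j_c\big(\alpha^j_c-Q(\mu_j)\big)\le\varepsilon_j,\qquad c\in\R.
\end{equation}

Let $\vartheta_j=\max\{Q(\mu_j),\frac12\}$. At most one real $c$ has $\alpha^j_c>\vartheta_j$. If there is one, use an independent coin to select an event $G_j\subset\{c_j=c\}$ of probability $(\alpha^j_c-\vartheta_j)/12$. Otherwise let $G_j$ be empty. Define $\tilde c_j=c_j$ when $c_j$ is real and $G_j$ does not occur. In all other cases let $\tilde c_j$ be a new independent variable, uniform on $[0,1]$. The $\tilde c_j$ are real and independent, and their laws $\nu_j$ satisfy
$$
1-Q(\nu_j)\ge\frac{1-\vartheta_j}{12}\ge\frac{1-Q(\mu_j)}{24}.
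$$
If $G_j$ is nonempty, then $\Omega_0\cap G_j=\{b_j=c\}\cap G_j$. So \eqref{heavy} gives $\PP(\Omega_0\cap G_j)\le\varepsilon_j/12$ for every $j$, and consequently $\PP(\sum_j\tilde c_j=a)\ge p/2$.

The Kolmogorov--Rogozin inequality \cite{Rog}, with the length of the intervals tending to zero, states that
$$
Q(\nu_1*\dots*\nu_r)\le C_0\Big(\sum_j(1-Q(\nu_j))\Big)^{-1/2}
$$
for all probability measures $\nu_j$ on $\R$, with $C_0$ absolute. Since $\rho(\{a\})\le p$, we obtain (2) with $C=2\sqrt{24}\,C_0$.

\smallskip
\emph{The general case.} Let $K$ be the right side of (1) or of (2). Suppose first that $X_j^N=P_jA_j^NP_j^*$, with $A_j^N$ deterministic but of unrestricted norm, and with $N$ in any infinite set. Let $h_L$ be a bounded, continuous, strictly increasing function equal to the identity on $[-L,L]$. Replacing each $A_j^N$ by $h_L(A_j^N)$ leaves the numbers $Q(\mu_j)$ unchanged and puts us, along a subsequence, in the setting of Lemma \ref{sub}. The sum changes by a matrix whose normalized rank is asymptotically at most $\gamma_L=\sum_j\mu_j(\{|t|\ge L\})$. By interlacing, the limiting distribution functions differ by at most $\gamma_L$. So $Q(\rho)\le K+2\gamma_L$, and we let $L\to\infty$.

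Since this applies to every subsequence, the mean spectral distributions $\rho_N$ of these sums satisfy
\begin{equation}\label{window}
\lim_{\varepsilon\searrow0}\limsup_{N\to\infty}\rho_N\big((a-\varepsilon,a+\varepsilon)\big)\le K.
\end{equation}
Indeed, the $\rho_N$ are tight by the same truncation, and a failure of \eqref{window} would produce a limit point with an atom larger than $K$ at $a$.

For random summands, realize all the matrices on one probability space. Pass to a subsequence along which the mean spectral distribution of the sum tends to $\rho$ and the empirical distributions of the summands converge almost surely. The tuple $(X_j^N)_j$ has the law of $(P_jX_j^NP_j^*)_j$, with the $P_j$ independent of the $X_j^N$. Conditionally on the $X_j^N$, inequality \eqref{window} holds almost surely. The portmanteau theorem, the reverse Fatou lemma, and bounded convergence as $\varepsilon\searrow0$ then give $\rho(\{a\})\le K$.

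\smallskip
\emph{Item (3).} Choose integers $0\le\ell_j\le N$ of the same parity as $N$, with $\ell_j/N\to2q_j$. Let $B_j$ be the direct sum of $\ell_j$ scalar blocks, which are uniform random signs, and $(N-\ell_j)/2$ blocks
$$
H(t)=\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix},
$$
with $t$ uniform on $[1,2]$. All signs and parameters are independent. Put $X_1^N=P_1B_1P_1^*$ and $X_2^N=-P_2B_2P_2^*$. The eigenvalues of $H(t)$ are $e^{\pm t}$. So $\mu_j$ gives mass $q_j$ to each of $\pm1$ and is otherwise absolutely continuous.

The $2\times2$ blocks of $P_1B_1P_1^*$ and $P_2B_2P_2^*$ form two partial matchings of $\{1,\dots,N\}$. Their union consists of cycles and paths, a single vertex being counted as a path. Each path carries exactly two scalar blocks, one at each end, so there are $(\ell_1+\ell_2)/2$ paths. Label the vertices of a path alternately by $\pm1$, starting with the sign at one end. With probability $\frac12$, the last label equals the sign at the other end.

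The matrices $H(t)\pm\diag(1,-1)$ are singular, and their nonzero null vectors have no zero coordinate. Proceeding along the path, we find a nonzero vector $\xi$ supported on it such that each $2\times2$ block of the path acts on $\xi$ as multiplication by the labels. If both end signs agree with the labels, then $P_1B_1P_1^*\xi=P_2B_2P_2^*\xi$. The expected nullity of $X_1^N+X_2^N$ is therefore at least $(\ell_1+\ell_2)/4$. This gives $\rho(\{0\})\ge\frac12(q_1+q_2)$, and (1) gives equality.
\end{proof}

\begin{remark}
With $q_1=0$ and $q_2=\frac12$, the example is a matrix with absolutely continuous limiting spectrum which acquires an atom of mass $\frac14$ when a diagonal of independent signs is added. By (1), this is the largest possible mass. Sums of $r$ independent diagonals of signs show that the order $r^{-1/2}$ in (2) cannot be improved. We have not determined the optimal form of (1) when one of the atoms exceeds $\frac12$. The average is not always attained there, since for $r=2$ and $Q(\mu_2)=1$ one has $Q(\rho)=Q(\mu_1)$.
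\end{remark}

\end{document}
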